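\documentclass{llncs}

\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\mainmatter

\title{Multi-view Laplacian SVMs with Two Labels and No Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The multi-view Laplacian support vector machine (MvLapSVM) penalizes both roughness on neighborhood graphs and disagreement between views. We ask what these penalties achieve together that neither achieves alone, and find that agreement makes the manifold assumption unnecessary. For $k$-nearest-neighbor graphs on $n$ examples in arbitrary metric spaces, the $j$th eigenvalue of the joint regularizer is at least $c(1-\rho_j)-O(\ln n/k)$, where $\rho_j$ is the $j$th nonlinear canonical correlation of the views and $c$ is universal. Now suppose that the maximal correlation within each class is at most $1-\beta$, and let $\eps$ be the fraction of neighbor pairs with different labels. If $\eps\ln n$ is at most a small multiple of $\beta$, then MvLapSVM with a narrow kernel and one label per class has transductive error $O(\eps/\beta)$. Bounds based on the graph cut need on the order of $\eps n$ labels to be informative. In the worst case no learner improves on the order $\eps/\beta$, even with $n/(16k)$ labels, and the condition on $\eps\ln n$ cannot be dropped.
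\keywords{graph Laplacian, label complexity, maximal correlation, multi-view learning, semi-supervised learning}
\end{abstract}

\section{Introduction}

Unlabeled examples help a learner only through assumptions that tie the labels to the inputs. Graph-based methods~\cite{Belkin06,Zhou04} make two such assumptions. The first is local: neighbors tend to share their label. The second is global: each class is well connected in the neighborhood graph, as when it fills out a low-dimensional manifold. The first is enough for supervised nearest-neighbor classification. The second is what allows a few labels to reach the whole sample.

When each example has two views, one can also require the views to agree~\cite{Blum98}. The multi-view Laplacian SVM (MvLapSVM) of Sun~\cite{Sun11} combines a norm penalty, a graph Laplacian in each view and an agreement penalty. Related combinations appear in~\cite{Sindhwani05,Sindhwani08}. Sun derives a formula for the Rademacher complexity in terms of the sample matrices, and closes by observing that more penalties bring more assumptions. We ask whether the combination can instead get by with fewer.

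It can: if the views are not too strongly dependent within a class, the global assumption is superfluous. Each neighborhood graph may fall into a nearly linear number of pieces, and the agreement penalty still joins them into a graph with a constant spectral gap on each class (Theorem~\ref{thmSpec}). No dimension, density or smoothness enters this statement. As a consequence, when the fully supervised nearest-neighbor error is small, MvLapSVM comes within a constant factor of it from two labels (Theorem~\ref{thmErr}).

Several earlier results are close to ours. Blum and Mitchell~\cite{Blum98} analyzed rote learning on discrete views through the components of a bipartite graph. Wang and Zhou~\cite{Wang17} showed that, when no edge joins different classes, co-training succeeds exactly when every example is connected to a label in the combined graph. We derive this connectivity from the distribution, quantify it, and allow edges between classes. Our dependence assumption is the spectral counterpart of the expansion assumption of Balcan, Blum and Yang~\cite{Balcan04}. Guarantees under expansion~\cite{Balcan04,Wei21}, and learning from a single label under conditional independence~\cite{Balcan10}, rely on a hypothesis class of limited capacity. Indeed, Wei et al.~\cite{Wei21} point out that nearest-neighbor methods would need expansion on the sample itself, at a cost exponential in the dimension. With two views, we show that this cost does not arise, and the dimension matters only through the local assumption. For independent views, Theorem~\ref{thmSpec} is akin to the spectral gap that a random matching creates in a graph of bounded degree~\cite{Hermon22}. The link between products of affinity matrices and nonlinear canonical correlations is used in~\cite{Lederman18,Michaeli16}.

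For a given graph, the bounds of Johnson and Zhang~\cite{Johnson07}, recently carried over to augmentation graphs by Oberman~\cite{Oberman26}, are at best of order $(1+\mathrm{cut})/l$ with $l$ labels. If a fraction $\eps$ of the edges is cut, they need $l\gtrsim\eps n$. Zhu, Lattanzi and Mirrokni~\cite{Zhu13} showed that PageRank from one seed recovers a cluster with internal spectral gap $\lambda$ up to a fraction $O(\eps\ln n/\lambda)$. Green et al.~\cite{Green21} applied this approach to neighborhood graphs under geometric conditions. Our analysis starts from the same comparison of mixing and leakage, but it needs no geometric conditions and removes the logarithm from the error.

The paper proceeds as follows. Section~\ref{secMethod} fixes the setting and the algorithm. Section~\ref{secTheory} bounds the spectrum of the regularizer, the Rademacher complexity and the classification error. Section~\ref{secLower} gives synthetic distributions showing that the spectral and error bounds are sharp, and Section~\ref{secCon} concludes.

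\section{MvLapSVM on Nearest-Neighbor Graphs}
\label{secMethod}

\subsection{Manifold Regularization}

Let $(x_i^1,x_i^2,y_i)$, $i=1,\ldots,n$, be independent draws from a distribution $\mathcal D$. Each view takes values in a metric space, $y_i\in\{+1,-1\}$, and the first $l\le n/2$ labels are observed. For $v\in\{1,2\}$ and $1\le k<n$, let $\cN_v(i)$ index the $k$ other examples nearest to $x_i^v$ in view $v$. Every example carries an independent uniform tag, and ties go to the smaller tag.

The symmetric weights satisfy $W^v_{ij}\in[1/2,1]$ if $j\in\cN_v(i)$ or $i\in\cN_v(j)$, and vanish otherwise. They do not depend on the order of the sample. Unit weights and Gaussian weights of sufficient width are both allowed. Let $L_v$ be the unnormalized Laplacian of $W^v/k$. Since an edge arises from at most two ordered pairs,
\begin{equation}
\label{eqEnergy}
\mathcal E_v(\ff_v):=\frac1k\sum_{i=1}^n\sum_{j\in\cN_v(i)}\big(\ff_v(i)-\ff_v(j)\big)^2\le4\,\ff_v^\top L_v\ff_v,\qquad \ff_v\in\mathbf R^n .
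\end{equation}
The local assumption is measured by
\begin{equation}
\eps=\frac1{2nk}\,\#\{(v,i,j): j\in\cN_v(i),\ y_j\ne y_i\}.
\end{equation}
This is the leave-one-out error, with all $n$ labels known, of the rule that copies the label of a random neighbor in a random view.

\subsection{Multi-view Regularization}

For $\ff=(\ff_1,\ff_2)\in\mathbf R^{2n}$, define the \emph{joint Laplacian} $\cL$ by
\begin{equation}
\ff^\top\cL\ff=\ff_1^\top L_1\ff_1+\ff_2^\top L_2\ff_2+\|\ff_1-\ff_2\|^2 .
\end{equation}
It is the Laplacian of a graph on the $N=2n$ \emph{nodes} $(i,v)$, in which $(i,1)$ and $(i,2)$ are joined with weight one. In network science it is called a supra-Laplacian~\cite{Gomez13}. Its eigenvalues are $0=\lambda_0\le\lambda_1\le\cdots\le\lambda_{N-1}$.

\subsection{MvLapSVM}

Let $\mathcal H_1,\mathcal H_2$ be reproducing kernel Hilbert spaces with Gram matrices $K_1,K_2$, and let $\ff_v$ list the values of $f_v\in\mathcal H_v$ on the sample. MvLapSVM~\cite{Sun11} minimizes
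\begin{align}
\label{eqObj}
&\frac1{2l}\sum_{i=1}^l\sum_{v=1}^2\big(1-y_if_v(x_i^v)\big)_++\gamma_1\big(\|f_1\|_{\mathcal H_1}^2+\|f_2\|_{\mathcal H_2}^2\big)\nonumber\\
&\qquad+\gamma_2\big(\ff_1^\top L_1\ff_1+\ff_2^\top L_2\ff_2\big)+\gamma_3\|\ff_1-\ff_2\|^2
\end{align}
and predicts with the sign of $g=(f_1+f_2)/2$. We write $\mathrm{err}$ for the fraction of unlabeled examples with $y_ig(x_i)\le0$.

\subsection{Optimization}

Our error bound concerns the choice
\begin{equation}
\label{eqPar}
K_1=K_2=I,\qquad\gamma_1\ge\frac1{4l},\qquad\gamma_2=\gamma_3=\frac{\gamma_1}{\alpha},\qquad\alpha>0 .
\end{equation}
On distinct points, the identity is the limit of Gaussian Gram matrices of vanishing width. With this choice, \eqref{eqObj} reduces to a linear system of the kind used in~\cite{Zhou04}. Put $s(i,v)=ny_i/l$ for $i\le l$ and $s(i,v)=0$ otherwise, and let $R=\alpha(\alpha I+\cL)^{-1}$. The matrix $R$ is symmetric, has nonnegative entries, and satisfies $R\one=\one$.

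\begin{lemma}
\label{lemSol}
Under \eqref{eqPar}, the minimizer of \eqref{eqObj} has sample values $Rs/(4n\gamma_1)$.
\end{lemma}
\begin{proof}
Replacing each $(1-t)_+$ by $1-t$ gives a strictly convex quadratic minorant of the objective, with minimizer $Rs/(4n\gamma_1)$. The entries of this vector are at most $1/(4l\gamma_1)\le1$ in absolute value, so the minorant equals the objective there. \qed
\end{proof}

\section{Theoretical Analysis}
\label{secTheory}

\subsection{Background Theory}

\begin{definition}[Canonical correlations, cf.~\cite{Michaeli16}]
For $j\ge0$, let $\rho_j$ be the infimum of those $\rho\ge0$ for which some subspace $H\subseteq L^2(x^1)$ of codimension at most $j$ satisfies
$$\E[h_1h_2]\le\rho\,\big(\E h_1^2\;\E h_2^2\big)^{1/2}\qquad\text{for all }h_1\in H,\ h_2\in L^2(x^2).$$
\end{definition}

Here $\rho_0=1$, and $\rho_1$ is the maximal correlation between a function of $x^1$ and a function of $x^2$. We say that $\mathcal D$ has \emph{correlation gap} $\beta>0$ if the maximal correlation is at most $1-\beta$ under each class-conditional distribution. Conditional independence is the case $\beta=1$. Taking $H=\{h_1:\E[h_1\mid y]=0\}$ shows that a correlation gap $\beta$ implies $\rho_2\le1-\beta$ for $\mathcal D$ itself. Throughout, $\lambda_*=\beta/14000$. We have not tried to optimize constants.

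We use the matrix Chernoff bound in a form familiar from ridge leverage score sampling~\cite{Musco17}.

\begin{lemma}
\label{lemChernoff}
Let $z_i\in\mathbf R^d$ be finitely many independent random vectors with $\|z_i\|^2\le\nu$. Let $S=\sum_iz_iz_i^\top$ and $t>0$. With probability at least $1-2d\,e^{-t/(8\nu)}$,
$$\E S\preceq2S+tI\qquad\text{and}\qquad S\preceq2\,\E S+tI .$$
\end{lemma}
\begin{proof}
Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $\nu/t$ and that their sum has mean $I$. By \cite[Theorem~1.1]{Tropp12}, the spectrum of the sum lies in $[1/2,2]$ with the stated probability. Apply this to the matrices $Pz_iz_i^\top P$, where $P=(\E S+tI)^{-1/2}$, together with the deterministic matrix $tP^2$ divided into sufficiently small equal parts. The result is $\frac12(\E S+tI)\preceq S+tI\preceq2(\E S+tI)$. \qed
\end{proof}

The second tool is a discrete version of Stampacchia's truncation argument~\cite{Stampacchia65}.

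\begin{lemma}
\label{lemTrunc}
Let $\cL^\circ$ be the Laplacian of a weighted graph on $N$ nodes. Suppose that every component has at least $pN$ nodes and spectral gap at least $\lambda$. If $(\alpha I+\cL^\circ)w=\mu$ and $\|w\|_1\le\theta pN/2$, where $\alpha,\theta>0$, then
$$\#\{a:|w(a)|\ge2\theta\}\le\frac{2\|\mu\|_1}{\lambda\theta}.$$
\end{lemma}
\begin{proof}
Let $\phi=\mathrm{sgn}(w)\min\{\theta,(|w|-\theta)_+\}$. This is a nondecreasing $1$-Lipschitz function of $w$, and $\phi^\top w\ge0$. Hence
$$\phi^\top\cL^\circ\phi\le\phi^\top\cL^\circ w\le\phi^\top\mu\le\theta\|\mu\|_1 .$$
At most $pN/2$ nodes have $|w|>\theta$, so $\phi$ vanishes on at least half of each component. By the Cauchy--Schwarz inequality, its variance on a component is then at least half of its mean square. Thus $\lambda\|\phi\|^2/2\le\theta\|\mu\|_1$. Finally, $|\phi|=\theta$ wherever $|w|\ge2\theta$. \qed
\end{proof}

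\subsection{The Spectrum of the Joint Regularizer}

\begin{theorem}
\label{thmSpec}
For every distribution of the two views, every $1\le k<n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\lambda_j\ \ge\ \frac{1-\rho_j}{7000}-\frac{\ln(10n/\delta)}{k}$$
holds for all $j<N$ and all admissible weights.
\end{theorem}

The idea is that a vector of low energy is close to its local averages over a random half of the sample. These averages extend to functions on the whole space, and the other half of the sample measures their disagreement accurately.

\begin{proof}
Let $t=64\ln(10n/\delta)/k$. We may assume $t\le1$, since otherwise the bound is negative. Toss independent fair coins to split the indices into sets $Z$ and $T$, and put $r=\lceil k/4\rceil$. Write $\|\cdot\|_T$ for the Euclidean norm over the examples in $T$. We first collect three events.

(i) Given the data, each $|\cN_v(i)\cap Z|$ is binomial with mean $k/2$. By Hoeffding's inequality, all these numbers are at least $r$, except with probability $2ne^{-k/8}$.

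(ii) Let $A$ be the $n\times n$ matrix whose $i$th row is the uniform probability vector on $\cN_1(i)$. Given the data, apply Lemma~\ref{lemChernoff} to its rows multiplied by the indicators of $i\in T$. Except with probability $2ne^{-tk/8}$, every $\ff_1$ satisfies
\begin{equation}
\label{eqHalf}
\|A\ff_1\|^2\le4\|A\ff_1\|_T^2+2t\|\ff_1\|^2 .
\end{equation}

(iii) Condition instead on the coins and on the examples in $Z$, and suppose $|Z|\ge r$, as (i) implies. For any point $x$ of view $v$, let $a_v(x)\in\mathbf R^n$ be the uniform probability vector on the $r$ members of $Z$ nearest to $x$. To each $\ff\in\mathbf R^N$ associate the functions $h_v(x)=a_v(x)^\top\ff_v$. The examples in $T$ are still independent draws from $\mathcal D$. Apply Lemma~\ref{lemChernoff} to the vectors $a_1(x_i^1)$, $i\in T$, of squared norm $1/r$. Apply it also to the vectors $(a_1(x_i^1),-a_2(x_i^2))$, of squared norm $2/r$. Except with probability $6ne^{-tk/64}$, every $\ff$ satisfies
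\begin{align}
\|h_1\|_T^2&\le2|T|\,\E h_1^2+t\|\ff\|^2,\label{eqUp}\\
|T|\,\E(h_1-h_2)^2&\le2\|h_1-h_2\|_T^2+t\|\ff\|^2,\label{eqLow}
\end{align}
where the expectations are over a fresh example.

The three events hold together with probability at least $1-10ne^{-tk/64}=1-\delta$. Assume that they do. Fix $j$ with $\rho_j<1$, and fix $0<b<1-\rho_j$. There is a subspace $H$ of codimension at most $j$ such that, for $h_1\in H$ and all $h_2$,
\begin{equation}
\label{eqPop}
\E(h_1-h_2)^2\ge\E h_1^2+\E h_2^2-(1-b)(\E h_1^2+\E h_2^2)\ge b\,\E h_1^2 .
\end{equation}
The map $\ff\mapsto h_1$ is linear, so the span of the first $j+1$ eigenvectors of $\cL$ contains a unit vector $\ff$ with $h_1\in H$. By \eqref{eqEnergy},
$$Q:=\mathcal E_1(\ff_1)+\mathcal E_2(\ff_2)+\|\ff_1-\ff_2\|^2\le4\lambda_j .$$

By (i), for $i\in T$ the vector $a_v(x_i^v)$ is supported on $\cN_v(i)$. Jensen's inequality therefore gives
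$$\|\ff_v-h_v\|_T^2\le\frac kr\,\mathcal E_v(\ff_v)\le4\mathcal E_v(\ff_v),\qquad\|\ff_1-A\ff_1\|^2\le\mathcal E_1(\ff_1).$$
By the triangle and Cauchy--Schwarz inequalities, both $\|h_1-h_2\|_T^2$ and $\|A\ff_1-h_1\|_T^2$ are at most $9Q$. Chaining \eqref{eqUp}, \eqref{eqPop} and \eqref{eqLow}, we get
$$\|h_1\|_T^2\le\frac2b(18Q+t)+t\le\frac{36Q+3t}b .$$
Now \eqref{eqHalf} yields
$$\|A\ff_1\|^2\le8\|h_1\|_T^2+72Q+2t\le\frac{360Q+26t}b .$$
Since $\|\ff_1-A\ff_1\|^2\le Q$ and $\|\ff_2-A\ff_1\|^2\le2Q$,
$$1=\|\ff\|^2\le4\|A\ff_1\|^2+6Q\le\frac{1446Q+104t}b .$$
Thus $b\le5784\lambda_j+6656\ln(10n/\delta)/k$. Letting $b$ increase to $1-\rho_j$ completes the proof. \qed
\end{proof}

\subsection{The Empirical Rademacher Complexity}

Theorem~\ref{thmSpec} shows what the two penalties do to the capacity for arbitrary kernels. Let $\gamma=\min\{\gamma_2,\gamma_3\}$. As in~\cite{Sun11}, comparing the objective with its value at zero places the solution in the class
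$$\mathcal G=\big\{(f_1+f_2)/2:\ \gamma_1(\|f_1\|_{\mathcal H_1}^2+\|f_2\|_{\mathcal H_2}^2)+\gamma\,\ff^\top\cL\ff\le1\big\}.$$
This class depends on all $n$ inputs, so it is the transductive version of the one in~\cite{Sun11}. Let $\hat R_l(\mathcal G)=\E_\sigma\sup_{g\in\mathcal G}|\frac2l\sum_{i\le l}\sigma_ig(x_i)|$, with independent uniform signs $\sigma_i$.

\begin{corollary}
Let $\mathcal D$ have correlation gap $\beta$, let $k\ge\ln(10n/\delta)/\lambda_*$, and let $\omega$ be the larger of the top eigenvalues of $K_1$ and $K_2$. With probability at least $1-\delta$, the average of $\hat R_l(\mathcal G)$ over the orderings of the sample is at most
$$\sqrt{\frac4l\Big(\frac{\omega}{n\gamma_1}+\frac1{\gamma\lambda_*}\Big)} .$$
\end{corollary}
\begin{proof}
Members of the class satisfy $\ff^\top G^{-1}\ff\le1$, where $G=(\gamma_1I/\omega+\gamma\cL)^{-1}$. By the Cauchy--Schwarz and Jensen inequalities, $l^2\hat R_l(\mathcal G)^2$ is at most twice the sum of the diagonal entries of $G$ at the labeled nodes. This sum has average $(l/n)\,\mathrm{tr}\,G$. Theorem~\ref{thmSpec} gives $\lambda_2\ge\lambda_*$, and hence $\mathrm{tr}\,G\le2\omega/\gamma_1+2n/(\gamma\lambda_*)$. \qed
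\end{proof}

With the norm penalty alone, the usual bound is $\sqrt{(\mathrm{tr}K_1+\mathrm{tr}K_2)/(n\gamma_1l)}$. For large $\gamma$, the other two penalties replace the traces by a single eigenvalue.

\subsection{The Classification Error of MvLapSVM}

A capacity bound says little when there are only two labels, so we analyze the solution directly. Let $\mathcal A$ record the unordered sample, with its tags and all its labels, and the number of labeled examples in each class. Given $\mathcal A$, the graph and $\eps$ are fixed, and the labeled examples of each class form a uniformly random subset of that class. We call the sample \emph{$p$-balanced} if each class makes up at least a fraction $p$ of all examples and of the labeled examples.

\begin{theorem}
\label{thmErr}
For each $p\in(0,1/2]$ there is a constant $C$ with the following property. Let $\mathcal D$ have correlation gap $\beta$, and let $\ln(20n/\delta)/\lambda_*\le k<pn$. Outside an event of probability at most $\delta$ determined by $\mathcal A$, whenever the sample is $p$-balanced and $\alpha\ge C\eps$, MvLapSVM with parameters \eqref{eqPar} satisfies
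$$\E[\mathrm{err}\mid\mathcal A]\ \le\ C\Big(\frac\eps\beta+\frac nl\,e^{-2\lambda_*/\alpha}\Big).$$
\end{theorem}

\begin{proof}
We compare the solution with the one on a graph that has no edges between classes. Expectations and probabilities in Steps 2--4 are conditional on $\mathcal A$, and implicit constants depend only on $p$.

\emph{Step 1: the ideal graph.} Build the joint graph separately on each class, using the $k$ nearest neighbors within that class, and call the resulting Laplacian $\cL^\circ$. Every actual edge inside a class is also an ideal edge, and keeps its weight. The other ideal edges get weight $1/k$. Conditionally on the labels, Theorem~\ref{thmSpec} applies to each class with $j=1$ and confidence parameter $\delta/2$. So, outside an event of probability $\delta$, both components of the ideal graph have spectral gap at least $\lambda_*$.

Call an edge \emph{changed} if it belongs to only one of the two graphs. Each of the $Nk\eps$ discordant neighbor pairs accounts for at most one removed edge and one added edge. If $\kappa(a)$ is the total weight of the changed edges at node $a$, then
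\begin{equation}
\label{eqKappa}
\|\kappa\|_1\le4N\eps .
\end{equation}
Put $R^\circ=\alpha(\alpha I+\cL^\circ)^{-1}$, $\ff=Rs$, $\ff^\circ=R^\circ s$ and $w=\ff^\circ-\ff$. By Lemma~\ref{lemSol}, it suffices to bound the fraction of nodes with $y\ff\le0$. Note that
\begin{equation}
\label{eqSource}
\|s\|_1=N,\qquad\|s\|^2=Nn/l,\qquad\E|s(a)|\le1/p\quad\text{for every node }a .
\end{equation}

\emph{Step 2: the ideal solution has a margin.} The mean of $|s|$ on each class is at least $p$. Since $R^\circ$ does not mix the classes,
$$y\ff^\circ=R^\circ|s|\ge\int_{1/\alpha}^\infty\alpha e^{-\alpha t}e^{-t\cL^\circ}|s|\,dt\ge e^{-1}(p\one+z),$$
where $\|z\|\le e^{-\lambda_*/\alpha}\|s\|$ by the spectral gap. Set $\tau=p/12$. Then $y\ff^\circ\ge2\tau$ wherever $|z|\le p/2$. This excludes at most
\begin{equation}
\label{eqMix}
4p^{-2}N\,(n/l)\,e^{-2\lambda_*/\alpha}
\end{equation}
nodes. Every other node with $y\ff\le0$ has $|w|\ge2\tau$.

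\emph{Step 3: the perturbation is rarely large.} We have $(\alpha I+\cL^\circ)w=\mu$ with $\mu=(\cL-\cL^\circ)\ff$, and $\|\mu\|_1\le2\sum_a\kappa(a)|\ff(a)|$. As $R$ is stochastic, \eqref{eqSource} gives $\E|\ff(a)|\le1/p$. Hence $\E\|\mu\|_1\le8N\eps/p$. Let $F$ be the event that $\|w\|_1\le\tau pN/2$. By Lemma~\ref{lemTrunc},
\begin{equation}
\label{eqPert}
\E\big[1_F\,\#\{a:|w(a)|\ge2\tau\}\big]=O(N\eps/\lambda_*).
\end{equation}

\emph{Step 4: $F$ fails with probability $O(\eps/\lambda_*)$.} Let $M$ be the Laplacian of the unchanged edges plus $\mathrm{diag}(\kappa)$. It describes the random walk that is killed when it tries to use a changed edge. We have $\cL=M-B$ and $\cL^\circ=M-B^\circ$, where $B$ and $B^\circ$ have nonnegative entries and row sums $\kappa$. Put $R^\dagger=\alpha(\alpha I+M)^{-1}$, which has nonnegative entries. The identity $R-R^\dagger=(\alpha I+\cL)^{-1}BR^\dagger$ shows that $R-R^\dagger$ has nonnegative entries, and the same holds for $R^\circ-R^\dagger$. Both differences have column sums $q=\one-R^\dagger\one\in[0,1]^N$. Therefore
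\begin{equation}
\label{eqLeak}
\|w\|_1\le2\,q^\top|s| .
\end{equation}

From $M\one=\kappa$ we get $(\alpha I+M)q=\kappa$. Summing the coordinates gives $\|q\|_1\le4N\eps/\alpha$. Moreover, $(\alpha I+\cL^\circ)q=\kappa-B^\circ q$, and this vector lies entrywise between $0$ and $\kappa$. Set $\theta=\tau p/12$ and require $C\ge8/(\theta p)$. Then Lemma~\ref{lemTrunc} applies to $q$, and by \eqref{eqKappa} the set $\Omega=\{a:q(a)\ge2\theta\}$ has at most $8N\eps/(\lambda_*\theta)$ nodes. This set is determined by $\mathcal A$.

If $\sum_{a\in\Omega}|s(a)|\le\theta N$, then \eqref{eqLeak} gives $\|w\|_1\le6\theta N=\tau pN/2$, so $F$ holds. By Markov's inequality and \eqref{eqSource}, $F$ fails with probability at most $|\Omega|/(p\theta N)=O(\eps/\lambda_*)$. Together with \eqref{eqMix} and \eqref{eqPert}, this proves the theorem. \qed
\end{proof}

Taking $\alpha=\lambda_*/\ln n$, or $\alpha=C\eps$, gives the following.

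\begin{corollary}
\label{corTwo}
In the setting of Theorem~\ref{thmErr} there is $c=c(p)>0$ such that:
\begin{enumerate}
\item If $\eps\le c\beta/\ln n$, then $\alpha=\lambda_*/\ln n$ gives expected error $O(\eps/\beta+1/n)$. One labeled example per class is enough.
\item If $\eps>0$ and $l\ge ne^{-c\beta/\eps}$, then $\alpha=C\eps$ gives expected error $O(\eps/\beta)$.
\end{enumerate}
\end{corollary}

For an illustration, fix $\beta$ and let both views have densities bounded below on $[0,1]^d$. Suppose that, in each view, an example lies within distance $r$ of the support of the other class with probability $O(r)$. The classes may touch, with no drop in density between them. Let $k$ be a large multiple of $\ln n$. With high probability all neighbor distances are $O((\ln n/n)^{1/d})$, and so is $\eps$. Two labels therefore give error $O((\ln n/n)^{1/d})$, although the cut may be of order $n^{1-1/d}$ or more.

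\section{Synthetic Distributions}
\label{secLower}

Below, a \emph{cell} is a unit interval. Given its cell, each view has an independent uniform position in it. Except in Section~\ref{secHub}, the cells lie on a line at mutual distances greater than one. A cell that holds more than $k$ examples then contains all their neighbors. A cell with expected count at least $2k$ has this property except with probability $e^{-k/4}$. On a line, each example is a neighbor of at most $2k$ others.

\subsection{Both Penalties Are Needed}

Give each view $m=\lfloor n/(4k)\rfloor$ pairs of cells, and assign the two cells of each pair to opposite classes at random. Draw $y$ uniformly. Independently in each view, draw a uniform cell of class $y$. Then $\beta=1$, and $\eps=0$ except with probability $ne^{-k/4}$. By Corollary~\ref{corTwo}, two labels give error $O(1/n)$.

The distribution of a single view does not depend on the assignment. A learner that sees one view and $l\le m/2$ labels must guess on every pair without a label, so its expected error is at least $1/4$. Accordingly, with identity Gram matrices and $\gamma_3=0$, each $f_v$ vanishes on all cells without a label. With $\gamma_2=0$, it vanishes on all unlabeled examples.

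\subsection{The Number of Neighbors}

The condition $k\gtrsim\beta^{-1}\ln n$, under which Theorem~\ref{thmSpec} gives a spectral gap, has the right order. Let $\beta\le1/4$ and $k\ge8$, and take $m=\lfloor n/(4k)\rfloor$ cells, with $m$ large. With probability $1-\beta$, put both views in the same uniform cell. Otherwise choose their cells independently. The maximal correlation is $1-\beta$.

With probability at least $1/2$, there are at most $2\beta n$ examples of the second kind. If $k\le c\beta^{-1}\ln(n/k)$ for a small constant $c$, they make at most $\frac12m\ln m$ uniform choices of a cell, and so they miss some cell with high probability. With probability at least $1-3e^{-k/4}>1/2$, that cell and the adjacent ones each hold more than $k$ examples of the first kind. It is then disconnected from the rest of the joint graph, and $\lambda_1=0$.

\subsection{The Error Is Optimal}

\begin{theorem}
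\label{thmLower}
Let $\beta\le1/12$, $72\beta k/n\le\eps_0\le\beta$ and $l\le n/(16k)$. For every learner there is a distribution with correlation gap $\beta$ and class probabilities at least $0.4$ such that $\eps\le\eps_0$ except with probability $ne^{-k/4}+e^{-8\beta k}$, and yet $\E\,\mathrm{err}\ge\eps_0/(144\beta)$.
\end{theorem}
\begin{proof}
Put $b=3\beta$, $\sigma=\eps_0/(6b)$ and $m=\lfloor\sigma n/(4k)\rfloor\ge1$. Each view has cells $+,-,1,\ldots,m$. For signs $\xi_1,\ldots,\xi_m$, the distribution of the two cells and the label is
$$\begin{array}{c|c|c}
\text{cells}&\ \text{label}\ &\text{probability}\\\hline
(\pm,\pm)&\pm&(1-\sigma)/2\text{ for each sign}\\
(j,j)&\xi_j&(1-2b)\sigma/m\\
(j,\pm)&\pm&b\sigma/m\text{ for each sign.}
\end{array}$$

\emph{Correlation gap.} Positions are independent given the cells, so it suffices to consider functions of the cells. In class $+$, let $c=h_2(+)$, $u_j=h_1(j)-c$ and $d_j=h_2(j)-h_1(j)$. We claim that
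$$\E\big[(h_1-c)^2+(h_2-c)^2\mid y=+1\big]\le\frac3b\,\E\big[(h_1-h_2)^2\mid y=+1\big].$$
If $\xi_j=+1$, then up to a common factor the types $(j,j)$ and $(j,+)$ contribute at most $3u_j^2+2(1-2b)d_j^2$ to the first expectation and $bu_j^2+(1-2b)d_j^2$ to the second. All other types contribute equally to both. This proves the claim. For standardized $h_1,h_2$, it says that their correlation is at most $1-b/3=1-\beta$. The other class is symmetric.

\emph{The value of $\eps$.} Every cell has expected count at least $2k$. When all neighbors stay within cells, each discordant pair lies in view~1 and involves an example of type $(j,\pm)$. Each such example is in at most $3k$ pairs. By the Chernoff bound there are at most $4b\sigma n$ of them, except with probability $e^{-2b\sigma n/3}\le e^{-8\beta k}$. Then $\eps\le6b\sigma=\eps_0$.

\emph{The error.} Draw the signs $\xi_j$ independently and uniformly. They do not affect the distribution of the inputs. An unlabeled example has some type $(j,j)$ with probability at least $\sigma/2$. With probability at least $1-l\sigma/m\ge1/2$, no labeled example has the same type, and then $\xi_j$ is independent of all observations. The average error is therefore at least $\sigma/8=\eps_0/(144\beta)$. \qed
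\end{proof}

Thus, in the range of Corollary~\ref{corTwo}(1), two labels achieve the same worst-case order of error as $n/(16k)$ labels.

\subsection{The Logarithm Is Needed}
\label{secHub}

\begin{theorem}
There are constants $\beta_0,c_0>0$ and a sequence of distributions with correlation gap $\beta_0$ and equally likely classes for which the following holds. Use unit weights, $k=\lceil\ln^2n\rceil$ and parameters \eqref{eqPar} with any $\alpha>0$ determined by $\mathcal A$. Condition on $l=3$ labels, two positive and one negative. With probability tending to one, $\eps\le3c_0/\ln n$ and $\mathrm{err}\ge1/3$.
\end{theorem}
\begin{proof}
Take a $3$-regular bipartite expander with $\lfloor n/(8k)\rfloor$ vertices on each side and second singular value at most $3(1-\beta_0)$~\cite{Hoory06}. Each class has its own copy, whose two sides are cells of the two views. An example is a uniform edge of the copy for its class. Let $\zeta=c_0/\ln n$. Independently in each view, with probability $\zeta k/n$, move the example to an extra cell shared by both classes, whose members we call \emph{hubs}. This does not increase the maximal correlation. The distance between distinct points is $1$ for two hubs, $1.2$ for a hub and a non-hub, $1.5+|t-t'|/4$ for positions $t,t'$ in the same ordinary cell, and $2$ otherwise.

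With probability tending to one, each view has between $\zeta k/2$ and $2\zeta k$ hubs, none of them labeled. Also, every ordinary cell holds between $2k$ and $8k$ examples, and each class has $n/2+o(n)$ examples. Every hub is then adjacent to all nodes of its view, and the other edges of that view stay within cells. Hence $\eps\le3\zeta$.

Let $\ff=Rs$. Summing $(\alpha I+\cL)\ff=\alpha s$ over each view shows that $\one^\top\ff_1=\one^\top\ff_2=n/3$. At a hub node $a$, whose example has the other node $a'$, the equation therefore reads
$$(\alpha+n/k+1)\,\ff(a)=n/(3k)+\ff(a').$$
As in Step~3 above, $\E[|\ff(a')|\mid\mathcal A]=O(1)$. So $\ff(a')\ge-n/(6k)$ for all hubs, except with probability $O(k^2/n)$. All hub values are then at least $\eta=1/(12(1+\alpha))$.

Let $G$ be the inverse of the principal submatrix of $\alpha I+\cL$ on the non-hub nodes. Let $u\ge\zeta/2$ be the vector of their total weights to hubs, and put $z=\alpha+\zeta/2$. Since $G$ has nonnegative entries and $G(\alpha\one+u)=\one$, we have $Gu\ge\zeta/(2z)$. On the non-hub nodes it follows that
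$$\ff\ \ge\ \frac{\eta\zeta}{2z}-\alpha Gs_-,$$
where $s_-$ is the negative part of $s$, of total mass $2n/3$.

The entry $\alpha G(a,b)$ is the probability that the continuous-time walk from $a$, stopped at rate $\alpha$, ends at $b$ without visiting a hub. The total weight from a non-hub node to other non-hub nodes is at most $3$. So the walk makes $J$ such moves with probability at most $(1+z/3)^{-J}$. Take $J=\lfloor\frac12\ln n\rfloor$. Only $O(k3^J)=o(n)$ nodes are within $J$ such moves of the negative labeled example. Among the other nodes, the number with $\ff\le0$ is at most
$$\frac{2n}3\,(1+z/3)^{-J}\,\frac{2z}{\eta\zeta}\le\frac{16\,n\,z(1+z)}{\zeta\,(1+z/3)^J}=O\Big(\frac n{\zeta^2J^2}\Big)=O\Big(\frac n{c_0^2}\Big).$$
Here we used $(1+z/3)^J\ge(1+z/3)\binom{J-1}2z^2/9$ and $z\ge\zeta/2$. For large $c_0$, at least nine tenths of the examples are classified as positive. \qed
\end{proof}

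\section{Conclusion}
\label{secCon}

The agreement penalty of MvLapSVM supplies the global connectivity that a single graph Laplacian must obtain from geometry. The spectrum of the joint regularizer is bounded below in terms of the canonical correlations of the views, uniformly over metric spaces and distributions. Only the local assumption of nearest-neighbor classification remains. When $\eps\ln n$ is small compared with $\beta$, one label per class gives the optimal order of error $\eps/\beta$.

Three questions are left open.
\begin{itemize}
\item {\bf Other kernels:} The spectral and Rademacher bounds hold for all kernels. The error bound is transductive and is proved only for the parameters \eqref{eqPar}. A new point is classified by adding it to the sample. We do not know which wider kernels retain the two-label guarantee.
\item {\bf Normalized Laplacians:} Like the theory in~\cite{Sun11}, ours uses unnormalized Laplacians. After normalization, the null vectors of the two views depend on their degrees and need not agree.
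\item {\bf Learned metrics:} The proof of Theorem~\ref{thmSpec} needs the metrics to be independent of the sample. It would be useful to allow each metric to be learned from the same examples in its own view.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Belkin06}
Belkin, M., Niyogi, P., Sindhwani, V.: Manifold Regularization: A Geometric Framework for Learning from Labeled and Unlabeled Examples. Journal of Machine Learning Research, Vol. 7 (2006) 2399--2434

\bibitem{Zhou04}
Zhou, D., Bousquet, O., Lal, T.N., Weston, J., Sch\"olkopf, B.: Learning with Local and Global Consistency. Advances in Neural Information Processing Systems, Vol. 16 (2004)

\bibitem{Blum98}
Blum, A., Mitchell, T.: Combining Labeled and Unlabeled Data with Co-training. Proceedings of the 11th Annual Conference on Computational Learning Theory (1998) 92--100

\bibitem{Sun11}
Sun, S.: Multi-view Laplacian Support Vector Machines. arXiv:1307.7024 (2013)

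\bibitem{Sindhwani05}
Sindhwani, V., Niyogi, P., Belkin, M.: A Co-regularization Approach to Semi-supervised Learning with Multiple Views. ICML Workshop on Learning with Multiple Views (2005)

\bibitem{Sindhwani08}
Sindhwani, V., Rosenberg, D.: An RKHS for Multi-view Learning and Manifold Co-regularization. Proceedings of the 25th International Conference on Machine Learning (2008) 976--983

\bibitem{Wang17}
Wang, W., Zhou, Z.-H.: Theoretical Foundation of Co-Training and Disagreement-Based Algorithms. arXiv:1708.04403 (2017)

\bibitem{Balcan04}
Balcan, M.-F., Blum, A., Yang, K.: Co-Training and Expansion: Towards Bridging Theory and Practice. Advances in Neural Information Processing Systems, Vol. 17 (2004) 89--96

\bibitem{Wei21}
Wei, C., Shen, K., Chen, Y., Ma, T.: Theoretical Analysis of Self-Training with Deep Networks on Unlabeled Data. arXiv:2010.03622 (2020)

\bibitem{Balcan10}
Balcan, M.-F., Blum, A.: A Discriminative Model for Semi-supervised Learning. Journal of the ACM, Vol. 57 (2010)

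\bibitem{Hermon22}
Hermon, J., Sly, A., Sousi, P.: Universality of Cutoff for Graphs with an Added Random Matching. Annals of Probability, Vol. 50 (2022). arXiv:2008.08564

\bibitem{Lederman18}
Lederman, R.R., Talmon, R.: Learning the Geometry of Common Latent Variables Using Alternating-Diffusion. Applied and Computational Harmonic Analysis, Vol. 44 (2018) 509--536

\bibitem{Michaeli16}
Michaeli, T., Wang, W., Livescu, K.: Nonparametric Canonical Correlation Analysis. arXiv:1511.04839 (2015)

\bibitem{Johnson07}
Johnson, R., Zhang, T.: On the Effectiveness of Laplacian Normalization for Graph Semi-supervised Learning. Journal of Machine Learning Research, Vol. 8 (2007) 1489--1517

\bibitem{Oberman26}
Oberman, A.M.: Fast Rates for Semi-Supervised Learning via Data-Augmentation Graph Regularization. arXiv:2607.07513 (2026)

\bibitem{Zhu13}
Zhu, Z.A., Lattanzi, S., Mirrokni, V.: Local Graph Clustering Beyond Cheeger's Inequality. arXiv:1304.8132 (2013)

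\bibitem{Green21}
Green, A., Balakrishnan, S., Tibshirani, R.J.: Statistical Guarantees for Local Spectral Clustering on Random Neighborhood Graphs. arXiv:1911.09714 (2019)

\bibitem{Gomez13}
G\'omez, S., D\'iaz-Guilera, A., G\'omez-Garde\~nes, J., P\'erez-Vicente, C.J., Moreno, Y., Arenas, A.: Diffusion Dynamics on Multiplex Networks. Physical Review Letters, Vol. 110 (2013) 028701

\bibitem{Musco17}
Musco, C., Musco, C.: Recursive Sampling for the Nystr\"om Method. arXiv:1605.07583 (2016)

\bibitem{Tropp12}
Tropp, J.A.: User-Friendly Tail Bounds for Sums of Random Matrices. Foundations of Computational Mathematics, Vol. 12 (2012) 389--434

\bibitem{Stampacchia65}
Stampacchia, G.: Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. Annales de l'Institut Fourier, Vol. 15 (1965) 189--257

\bibitem{Hoory06}
Hoory, S., Linial, N., Wigderson, A.: Expander Graphs and Their Applications. Bulletin of the American Mathematical Society, Vol. 43 (2006) 439--561

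\end{thebibliography}
\end{document}
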